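\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\begin{document}

\title{\Large\bf A Short Proof of Stable Lasso Recovery\\ under Mutual Incoherence Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}~~Li and Chen proved that the Lasso stably recovers every signal, sparse or not, when the coherence satisfies $\mu<1/(4s)$. This paper derives their theorem in a few lines from the first-order optimality condition alone. The main step is a scalar inequality, checked by comparing each coordinate of the error with the same coordinate of the signal. No comparison of objective values, eigenvalue estimate or sorting of the error is needed. The argument works for $\mu<1/(4s-1)$ and removes a factor of order $1/\mu$ from the noise term. An example shows that this threshold cannot be raised. The oracle inequality for sparse signals follows from the same scalar inequality.

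\section{Introduction}\label{s1}

Many tasks in imaging, communications and statistics ask for a nearly sparse vector $x\in\mathbb{R}^n$ to be estimated from data
\begin{align}\label{model}
b=Ax+z,
\end{align}
with a known matrix $A\in\mathbb{R}^{m\times n}$, typically $m<n$, and an unknown noise vector $z$. A standard estimator is the Lasso \cite{T1996}, that is, any solution $\hat{x}^L$ of
\begin{align}\label{Lasso}
\min_{y\in\mathbb{R}^n}~\lambda\|y\|_1+\frac12\|Ay-b\|_2^2,\qquad\lambda>0.
\end{align}
Its accuracy can be certified through the following quantity \cite{DH2001}.

\begin{definition}
Suppose that the columns $A_1,\ldots,A_n$ of $A$ are unit vectors in $\ell_2$. The \emph{coherence} of $A$ is $\mu=\max_{i\neq j}|\langle A_i,A_j\rangle|$. An upper bound on $\mu$ is called a mutual incoherence property (MIP).
\end{definition}

For constrained $\ell_1$ minimization, stable recovery of $s$-sparse signals was obtained by Donoho, Elad and Temlyakov \cite{DET2006} for $\mu<1/(4s-1)$, and by Cai, Wang and Xu \cite{CWX2010} in the sharp range $\mu<1/(2s-1)$. Early coherence results for the Lasso include \cite{F2005,T2006,L2008,BEE2010}. The main theorem of Li and Chen \cite[Theorem 2.1]{LC2018} states that if $0<\mu<1/(4s)$ and $\|A^*z\|_\infty\leq\lambda/2$, then for every $x\in\mathbb{R}^n$
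\begin{align}\label{LiChen}
\|\hat{x}^{L}-x\|_2\leq\frac{15\sqrt{s}}{8\mu(1-4s\mu)}\lambda
+\Big(\frac{2(1+2s)\mu}{1-4s\mu}+\frac{1}{2}\Big)\frac{2\|x_{-\max(s)}\|_1}{\sqrt{s}}.
\end{align}
Here $x_{-\max(s)}$ is what remains of $x$ after its $s$ entries of largest modulus are replaced by zero. Our purpose is to give a short, self-contained proof of (\ref{LiChen}).

The closest earlier arguments work with the $\ell_\infty$ norm of the error, and we borrow from them. Lounici \cite{L2008} bounded this norm using one row of $A^*A$, for exactly sparse signals and $\mu<1/(7s)$. The form of the row estimate used below is \cite[Observation 1]{JN2011} of Juditsky and Nemirovski, whose general framework also gives error bounds for the Lasso. Passing from $\ell_1$ and $\ell_\infty$ bounds to an $\ell_2$ bound appears there and in Tang and Nehorai \cite{TN2011}. In fact, for exactly sparse $x$, Theorem \ref{main} below follows by inserting the row estimate into \cite[Corollary 3.2 and Theorem 3.4]{TN2011}. Ye and Zhang \cite{YZ2010} argued from the optimality condition, and used the fact that it fixes the signs of $A^*A(\hat{x}^L-x)$ at the falsely selected coordinates.

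Our simplification is to use this sign information at every coordinate where the error is larger than the signal. This gives the scalar inequality (\ref{scalar}), which takes the place of the usual cone constraint lemma and makes no distinction between sparse and non-sparse signals.

Section \ref{s2} proves (\ref{LiChen}) in a stronger form, and then shows that the resulting coherence threshold is best possible. The whole proof of (\ref{LiChen}) is in Subsection \ref{s2.1}. Section \ref{s3} deduces an oracle inequality, and Section \ref{s4} contains closing remarks.

We always assume that $n\geq2$, that $A$ has unit columns, and that $s\in\{1,\ldots,n\}$. The transpose of $A$ is $A^*$. For an index set $S$, we write $\chi_S$ for its indicator vector and $u_S$ for the coordinatewise product of $u$ and $\chi_S$.

\section{Stable Recovery}\label{s2}

Subsection \ref{s2.1} gives the error bound for $\mu<1/(4s-1)$. Subsection \ref{s2.2} shows that no such bound exists just above this value.

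\subsection{Stable Recovery of Lasso}\label{s2.1}

\begin{theorem}\label{main}
Suppose that $\gamma:=1-(4s-1)\mu>0$ and $\|A^*z\|_\infty\leq\lambda/2$. Then for every $x\in\mathbb{R}^n$, every solution $\hat{x}^L$ of (\ref{Lasso}) satisfies
\begin{align}\label{bound}
\|\hat{x}^L-x\|_2\leq\frac{3\sqrt{s}}{\gamma}\lambda+\Big(\frac{8s\mu}{\gamma}+1\Big)\frac{\|x_{-\max(s)}\|_1}{\sqrt{s}}.
\end{align}
In particular, (\ref{LiChen}) holds whenever $0<\mu<1/(4s)$.
\end{theorem}

The only fact about the Lasso that we need is the textbook first-order condition.

\begin{lemma}\label{KKT}
A vector $\hat{x}$ solves (\ref{Lasso}) if and only if $v:=A^*(b-A\hat{x})/\lambda$ satisfies $\|v\|_\infty\leq1$ and $v_i=\sgn(\hat{x}_i)$ whenever $\hat{x}_i\neq0$.
\end{lemma}

\begin{proof}
The conditions say that the one-sided derivatives of the objective at $\hat{x}$ along the coordinate axes are nonnegative, so they are necessary. They also say that $0$ is a subgradient at $\hat{x}$, so they are sufficient.
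\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $h=\hat{x}^L-x$, $M=\|h\|_\infty$ and $\varepsilon=\|x_{-\max(s)}\|_1$. By Lemma \ref{KKT},
\[
g:=A^*Ah=A^*z-\lambda v,\qquad\text{so}\qquad\|g\|_\infty\leq\tfrac32\lambda.
\]
For every $i$ we have
\begin{align}\label{scalar}
|h_i|+\frac{2}{\lambda}\,g_ih_i\leq
\begin{cases}
4|h_i|,&\text{if }|h_i|\leq|x_i|,\\
0,&\text{if }|h_i|>|x_i|.
\end{cases}
\end{align}
The first case follows from $|g_i|\leq\frac32\lambda$. In the second case $\hat{x}^L_i=x_i+h_i$ has the sign of $h_i$, so $v_ih_i=|h_i|$ and $g_ih_i\leq\frac{\lambda}{2}|h_i|-\lambda|h_i|$.

Sum (\ref{scalar}) over $i$. Since $\sum_ig_ih_i=\|Ah\|_2^2\geq0$,
\begin{align}\label{l1}
\|h\|_1\leq4\sum_i\min\{M,|x_i|\}\leq4(sM+\varepsilon).
\end{align}
Choose $j$ with $|h_j|=M$. From $h_j=g_j-\sum_{i\neq j}\langle A_j,A_i\rangle h_i$ and (\ref{l1}),
\begin{align}\label{row}
M\leq\tfrac32\lambda+\mu(\|h\|_1-M)\leq\tfrac32\lambda+(4s-1)\mu M+4\mu\varepsilon,
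\end{align}
that is, $M\leq(\frac32\lambda+4\mu\varepsilon)/\gamma$. Now (\ref{bound}) follows from
\[
\|h\|_2^2\leq M\|h\|_1\leq4sM^2+4M\varepsilon\leq\Big(2\sqrt{s}\,M+\frac{\varepsilon}{\sqrt{s}}\Big)^2.
\]

If $0<\mu<1/(4s)$, then $\gamma\geq1-4s\mu>0$, $3\leq15/(8\mu)$ and $8s\mu\leq4(1+2s)\mu$. So (\ref{bound}) implies (\ref{LiChen}) term by term.
\end{proof}

\begin{remark}
The proof in \cite{LC2018} quotes two lemmas: a cone constraint inequality, which comes from comparing the objective values at $\hat{x}^L$ and $x$, and two-sided bounds for $A$ on sparse vectors. It then separates the $s$ largest entries of $h$ from the rest, estimates an inner product from both sides with a tuned parameter, and bounds the two parts of $h$ in turn. None of these steps occurs above.

The $\ell_\infty$ arguments of \cite{L2008,TN2011} are written for exactly sparse signals. Both need the cone constraint lemma in addition to Lemma \ref{KKT}, and \cite{L2008} also needs a restricted eigenvalue lemma. Here optimality is used once, through Lemma \ref{KKT}, and the tail of $x$ enters only through the last inequality in (\ref{l1}).
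\end{remark}

\subsection{Sharpness of the Coherence Threshold}\label{s2.2}

Li and Chen \cite[Section 5]{LC2018} asked for the sharp coherence condition in their theorem. Wang, Zhang, Wang and Wang \cite{WZWW2018} reached $\mu<1/(2s-1)$ for the Lasso, with an error bound that depends on $\|z\|_2$. Under the hypothesis $\|A^*z\|_\infty\leq\lambda/2$ alone, the threshold is $1/(4s-1)$.

\begin{proposition}\label{sharp}
Fix an integer $s\geq1$, numbers $\lambda,R>0$, and $\mu$ with
\[
\frac{1}{4s-1}<\mu<\frac{1}{2s-1}.
\]
There exist a matrix $A$ with $m<n$ and coherence $\mu$, an $s$-sparse $x$, and $z$ with $\|A^*z\|_\infty=\lambda/2$, for which (\ref{Lasso}) has a solution with $\|\hat{x}^L-x\|_2\geq R$.
\end{proposition}

\begin{proof}
We arrange for equality in (\ref{scalar}) at every coordinate. Put $d=1-(s-1)\mu$. The hypothesis means $s\mu<d<3s\mu$, so $q_0:=s\mu^2/d$ lies in $(\mu/3,\mu)$. Take $q\in(q_0,\mu)$ and set
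\[
\Delta=dq-s\mu^2>0,\qquad c=\frac{3sq-1}{3s-1}.
\]
Then $-\mu<(s\mu-1)/(3s-1)<c<q<\mu<1$.

Let $S=\{1,\ldots,s\}$ and $T=\{s+1,\ldots,4s\}$. Let $G$ be the symmetric $4s\times4s$ matrix with unit diagonal, with $G_{ij}=c$ for distinct $i,j\in T$, and with all other entries $-\mu$. It multiplies zero-sum vectors supported on $S$ by $1+\mu$, and those supported on $T$ by $1-c$. The orthogonal complement of these vectors consists of the vectors $h=\alpha\chi_S+\frac{\beta}{3s}\chi_T$, for which
\[
Gh=(d\alpha-\mu\beta)\chi_S+(q\beta-s\mu\alpha)\chi_T,\qquad
\langle Gh,h\rangle=sd\alpha^2-2s\mu\alpha\beta+q\beta^2.
\]
Since $d,\Delta>0$, the matrix $G$ is positive definite. Thus $A=G^{1/2}$ is invertible, with unit columns and coherence $\mu$. Define $z$ by $A^*z=\frac{\lambda}{2}\chi_{S\cup T}$, and choose
\[
\alpha=\frac{(3q-\mu)\lambda}{2\Delta}>0,\qquad\beta=\frac{(3s\mu-d)\lambda}{2\Delta}>0,\qquad x=-2\alpha\chi_S.
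\]
Then $Gh=\frac{3\lambda}{2}\chi_S-\frac{\lambda}{2}\chi_T$, and therefore
\[
A^*\big(b-A(x+h)\big)=A^*z-Gh=\lambda(\chi_T-\chi_S)=\lambda\sgn(x+h).
\]
By Lemma \ref{KKT}, $x+h$ solves (\ref{Lasso}). Its error is at least $\beta/\sqrt{3s}$, which tends to infinity as $q\downarrow q_0$.

To obtain $m<n$, take an integer $N\geq1/\mu$ and let the columns of $B\in\mathbb{R}^{N\times(N+1)}$ be unit vectors with mutual inner products $-1/N$ (a regular simplex). Replace $A$ by the block diagonal matrix with blocks $A$ and $B$, and pad $x$, $h$ and $z$ with zeros.
\end{proof}

\section{Oracle Inequality}\label{s3}

The ideal risk $\sum_i\min\{\sigma^2,x_i^2\}$ is the benchmark of Donoho and Johnstone \cite{DJ1994}. The Dantzig selector attains it up to a logarithmic factor under the restricted isometry property \cite{CT2007} and under MIP \cite{CWX2010}. Li and Chen \cite[Theorem 3.2]{LC2018} proved the corresponding result for the Lasso. Their statement is the one below, but with the condition $\mu<1/(4s)$ and the larger constant $16(2+\sqrt{2\log n})^2/(\mu(1-4s\mu))^2$.

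\begin{theorem}\label{oracle}
Let $x$ be $s$-sparse, $z\sim\mathcal{N}(0,\sigma^2I_m)$ and $\gamma=1-(4s-1)\mu>0$. Take $\lambda=2\sigma t$, where $t=\frac54+\sqrt{2\log n}$. With probability at least $1-1/(2\sqrt{\pi\log n})$, every solution of (\ref{Lasso}) satisfies
\[
\|\hat{x}^L-x\|_2^2\leq\frac{36\,t^2}{\gamma^2}\sum_i\min\{\sigma^2,x_i^2\}.
\]
\end{theorem}

\begin{proof}
Each $\langle A_i,z\rangle$ has law $\mathcal{N}(0,\sigma^2)$. The Gaussian tail bound and a union bound give
\[
\mathbb{P}\big(\|A^*z\|_\infty>\lambda/2\big)\leq\frac{2n\,e^{-t^2/2}}{t\sqrt{2\pi}}\leq\frac{e^{-25/32}}{\sqrt{\pi\log n}}\leq\frac{1}{2\sqrt{\pi\log n}}.
\]
Assume that $\|A^*z\|_\infty\leq\lambda/2$, and keep the notation of the proof of Theorem \ref{main}. Since $\varepsilon=0$, inequality (\ref{row}) gives $M\leq3\sigma t/\gamma$.

Let $D=\{i\in\supp(x):|h_i|\leq|x_i|\}$, so that $|D|\leq s$. For $i\notin D$, either $|h_i|>|x_i|$ or $h_i=0$, so the left side of (\ref{scalar}) is nonpositive. Summing (\ref{scalar}) therefore gives $\|h\|_1\leq4\|h_D\|_1$. For $i\notin D$ we also get $g_ih_i\leq0$, whence
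\[
|h_i|\leq|h_i-g_i|\leq\mu(\|h\|_1-|h_i|).
\]
As $\mu/(1+\mu)<1/(4s)$, this yields $|h_i|\leq\|h_D\|_1/s$. Consequently
\[
\|h_{D^c}\|_2^2\leq\|h_{D^c}\|_\infty\|h_{D^c}\|_1\leq\frac{3}{s}\|h_D\|_1^2\leq3\|h_D\|_2^2,
\]
and so $\|h\|_2^2\leq4\|h_D\|_2^2\leq4\sum_i\min\{M^2,x_i^2\}$. The claim follows because $M\leq3\sigma t/\gamma$ and $3t/\gamma\geq1$.
\end{proof}

\section{Conclusions and Discussion}\label{s4}

The stable recovery theorem of \cite{LC2018} follows from the scalar inequality (\ref{scalar}), one row of $A^*A$, and the bound $\|h\|_2^2\leq\|h\|_\infty\|h\|_1$. This route gives smaller constants on the wider range $\mu<1/(4s-1)$ (Theorem \ref{main}), and the same is true for the sparse oracle inequality (Theorem \ref{oracle}). The equality case of (\ref{scalar}) shows that for $1/(4s-1)<\mu<1/(2s-1)$ the error cannot be bounded in terms of $s$, $\mu$ and $\lambda$, even for sparse signals (Proposition \ref{sharp}).

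We have not treated the endpoint $\mu=1/(4s-1)$. The other results of \cite{LC2018}, on constrained models, minimax lower bounds, Gaussian measurement matrices and the robust null space property, are neither used nor reproved here.

\begin{thebibliography}{99}

\bibitem{BEE2010}Ben-Haim Z., Eldar Y. C., Elad M. Coherence-based performance guarantees for estimating a sparse vector under random noise. IEEE Trans. Signal Process., 2010, 58: 5030--5043.

\bibitem{CWX2010}Cai T. T., Wang L., Xu G. Stable recovery of sparse signals and an oracle inequality. IEEE Trans. Inform. Theory, 2010, 56: 3516--3522.

\bibitem{CT2007}Cand\`{e}s E. J., Tao T. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. Ann. Statist., 2007, 35: 2313--2351.

\bibitem{DET2006}Donoho D. L., Elad M., Temlyakov V. N. Stable recovery of sparse overcomplete representations in the presence of noise. IEEE Trans. Inform. Theory, 2006, 52: 6--18.

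\bibitem{DH2001}Donoho D. L., Huo X. Uncertainty principles and ideal atomic decomposition. IEEE Trans. Inform. Theory, 2001, 47: 2845--2862.

\bibitem{DJ1994}Donoho D. L., Johnstone I. M. Ideal spatial adaptation by wavelet shrinkage. Biometrika, 1994, 81: 425--455.

\bibitem{F2005}Fuchs J.-J. Recovery of exact sparse representations in the presence of bounded noise. IEEE Trans. Inform. Theory, 2005, 51: 3601--3608.

\bibitem{JN2011}Juditsky A., Nemirovski A. Accuracy guarantees for $\ell_1$-recovery. IEEE Trans. Inform. Theory, 2011, 57: 7818--7839. Numbering as in arXiv:1008.3651.

\bibitem{LC2018}Li P., Chen W. Signal recovery under mutual incoherence property and oracle inequalities. arXiv:1806.10799, 2018.

\bibitem{L2008}Lounici K. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. Electron. J. Stat., 2008, 2: 90--102.

\bibitem{TN2011}Tang G., Nehorai A. Verifiable and computable performance analysis of sparsity recovery. arXiv:1102.4868, 2011.

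\bibitem{T1996}Tibshirani R. Regression shrinkage and selection via the lasso. J. Roy. Statist. Soc. Ser. B, 1996, 58: 267--288.

\bibitem{T2006}Tropp J. A. Just relax: convex programming methods for identifying sparse signals in noise. IEEE Trans. Inform. Theory, 2006, 52: 1030--1051.

\bibitem{WZWW2018}Wang W., Zhang F., Wang Z., Wang J. Coherence-based performance guarantee of regularized $\ell_1$-norm minimization and beyond. arXiv:1812.03739, 2018.

\bibitem{YZ2010}Ye F., Zhang C.-H. Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. J. Mach. Learn. Res., 2010, 11: 3519--3540.

\end{thebibliography}
\end{document}
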